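\documentclass{llncs}
\usepackage{amsmath,amssymb,amsfonts}

\def\Comb{\mbox{{\tt Comb}}}
\def\LeapFrog{\mbox{{\tt LeapFrog}}}
\def\Fan{\mbox{{\tt Fan}}}
\def\RComb{\mbox{{\tt RandomComb}}}
\def\RFan{\mbox{{\tt RandomFan}}}
\def\Sweep{\mbox{{\tt SWEEP}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\algbox}[1]{\begin{center}\fbox{\begin{minipage}{11.6cm}#1\end{minipage}}\end{center}}

\begin{document}
\sloppy
\title{The Beachcombers' Problem among Strangers:\\
Searching with an Unknown Team\\ and an Unknown Deadline}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the Beachcombers' Problem, $n$ robots leave the origin of a semi-line, and robot
$r_i$ can either walk with speed $w_i$ or search with a smaller speed $s_i$. The known
algorithms require every robot to know the speeds of the whole team. We ask how much of
the semi-line can be searched before a deadline when each robot knows only its own two
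speeds and can sense neither the other robots nor their work, when the deadline is
unknown, or both. We count the expected total length searched, so gaps are allowed, and
compare it, as the deadline grows, with the optimum under full information.

We determine the best competitive ratio of randomized algorithms in all three cases. It
is $e/(e-1)$ if only the team is unknown, $e/(e-1)$ if only the deadline is unknown, and
$2$ if both are unknown. For a known team and an unknown deadline we find an optimal
schedule for every instance. It is deterministic, and its worst ratio for $n$ robots is
exactly $1/(1-(1-1/n)^n)$. The lower bounds for an unknown team hold even for a central
planner who knows all the robots and is ignorant only of which of them are faulty.

\vspace{0.2cm}
\noindent{\bf Key words and phrases.}
Competitive Ratio, Deadline, Faulty Robots, Mobile Robots, Randomized Algorithm,
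Schedule, Searching, Walking.
\end{abstract}

\section{Introduction}

Several mobile robots stand at one end of a long beach. Each of them can {\em walk},
which only changes its position, or {\em search}, which is slower. Czyzowicz,
G\k{a}sieniec, Georgiou, Kranakis and MacQuarrie~\cite{CGGKM} introduced this model as
the {\em Beachcombers' Problem} and found the best way to share the work: slow walkers
search near the origin, and fast walkers go ahead. Their schedule is finely tuned. The
place where a robot should start searching depends on the speeds of all slower walkers
and on the time available.

Real beachcombers do not know who else is on the beach, and they may not know when the
tide will come in. The same holds for independently deployed robots, or for a team some
of whose members fail silently. We ask what this ignorance costs. A robot that knows only
itself faces a dilemma. If it is alone, all walking is wasted. If it is one of a crowd,
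the ground near the origin will be searched by others, and it should walk far before it
starts. We show that one rule serves every team to within a factor $e/(e-1)$, and that no
rule does better.

The unknown deadline is of interest even when the team is known. Take two robots with
$(s_1,w_1)=(1/2,3/5)$ and $(s_2,w_2)=(2/3,2)$. With a known deadline $t$ they can search
length $t$. The online algorithm of~\cite{CGGKM} keeps its robots together; it leaves
$r_1$ unused and searches at rate $2/3$. Suppose instead that $r_2$ searches the first
half of every unit segment and that $r_1$ follows, ever further behind, searching the
second halves. Then the searched length grows at a rate above $3/4$. We show that
schedules of this kind are always optimal.

\subsection{Preliminaries}

A {\em team} is a finite nonempty set $R$ of robots, placed at the origin of
$[0,\infty)$. Robot $r_i$ has speeds $0<s_i<w_i$. We identify robots with their indices
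and put
$$
p_i=\frac{s_i}{w_i},\qquad \delta_i=\frac1{s_i}-\frac1{w_i}=\frac{1-p_i}{s_i}.
$$
In a {\em schedule}, each robot $r_i$ alternates between walking with speed at most
$w_i$ and searching with speed at most $s_i$, with finitely many switches in any bounded
period. Robots may stop, turn and pass one another. They receive no information while
they move. A {\em randomized schedule} is a probability distribution on schedules.

Let $F_i(t)$ be the set of points searched by $r_i$ up to time $t$, and let $|\cdot|$
denote length. The {\em yield} of $R$ at time $t$ is
$$
Y_R(t)=\Big|\bigcup_{i\in R}F_i(t)\Big| .
$$

Suppose that $w_1\le\dots\le w_n$ and define
\begin{equation}\label{eq:comb}
x_0=0,\qquad x_i=(1-p_i)x_{i-1}+s_i\quad(1\le i\le n).
\end{equation}
In algorithm \Comb\ of~\cite{CGGKM}, robot $r_i$ walks to $x_{i-1}t$ and searches
$[x_{i-1}t,x_it]$, which takes time exactly $t$. The number
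$g(R)=x_n=\sum_k s_k\prod_{j>k}(1-p_j)$ is called the {\em search power} of the team. It
is shown in~\cite{CGGKM} that $[0,g(R)t]$ is the longest initial segment that can be
searched in time $t$. By Lemma~\ref{lem:offline} below, $g(R)t$ is also the largest
possible yield, so it is our benchmark.

\begin{definition}[Competitive Ratio]\label{def:ratio}
An algorithm $\cal A$ assigns a randomized schedule to every team. If the {\em deadline
is known}, this schedule may depend on the time $t$ at which the yield is measured;
otherwise it may not. If the {\em team is unknown}, all robots run the same program,
whose only inputs are the robot's own two speeds, its private random bits and, when it is
known, the deadline. The {\em speed} of $\cal A$ on $R$ is
$$
S_{\cal A}(R)=\liminf_{t\to\infty}\frac{\E\,Y_R(t)}{t},
$$
and the {\em competitive ratio} of $\cal A$ is $\sup_R\, g(R)/S_{\cal A}(R)$.
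\end{definition}

The limit only strengthens our lower bounds. Our algorithms meet their guarantees at
every time $t$, up to an additive loss of at most $1$.

The online problem of~\cite{CGGKM} measures the time needed to search an initial segment
completely. The yield is a different objective, since it allows gaps. Some change of this
kind is unavoidable here: for an unknown team, complete search admits no constant ratio
(Proposition~\ref{prop:complete}).

We prove the lower bounds for an unknown team in a model that gives the algorithm much
more power.

\begin{definition}[Robust Schedule]\label{def:robust}
Let $N$ be a known team, called the {\em roster}. A randomized schedule for $N$ is
{\em $\alpha$-robust} if
$$
\liminf_{t\to\infty}\frac{\E\,Y_R(t)}{t}\ \ge\ \alpha\, g(R)
\qquad\mbox{for every nonempty } R\subseteq N .
$$
If the deadline is known, the schedule may again depend on $t$.
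\end{definition}

Here the robots outside $R$ are faulty and their searches do not count. The planner may
give the robots different roles and correlate their random choices. An algorithm for an
unknown team with ratio $\rho$ gives a $(1/\rho)$-robust schedule for every roster: let
all the robots run it.

\subsection{Related Work}

Besides \Comb, the paper~\cite{CGGKM} gives the algorithm \LeapFrog\ for a segment of
unknown length. Its ratio is $2$, and this remains its ratio when it is judged by its
yield. Bampas, Czyzowicz, Ilcinkas and Klasing~\cite{BCIK} proved that \LeapFrog\ is an
optimal deterministic schedule for completing initial segments of integer length, and
extended the result to real lengths. Several starting points and the cycle are studied
in~\cite{multi,BCIK}. In all these works the team is known and no gaps are allowed.
Faulty beachcombers are mentioned as a direction for research in~\cite{CGGKM}. Alpern and
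Lidbetter~\cite{AL} study a search game with one searcher who has a fast and a slow mode.

Closest in spirit to our unknown team is the work on search without coordination by
Feinerman, Korman, Lotker and Sereni~\cite{FKLS}, by Fraigniaud, Korman and
Rodeh~\cite{FKR}, and by Korman and Rodeh~\cite{KR}. Their searchers are identical and
minimize the time to find a target. In~\cite{FKR,KR} they know their number and move
between boxes at no cost. From these papers we take the idea of describing a searcher by
the probability that it has inspected each location, and the observation that
uncoordinated algorithms tolerate faults. Our robots have arbitrary different speeds, and
the cost of moving is the source of the difficulty. Search on a line with faulty robots
is studied in~\cite{CKKNO}, and the length cleared within a time budget in~\cite{AV}. The
distinction between known and unknown deadlines is that between contract and
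interruptible algorithms~\cite{RZ}.

We observe that the search power is the expected maximum of independent random variables.
This is the benchmark of prophet inequalities, where the constants $2$ and $e/(e-1)$ are
familiar~\cite{SC,CFHOV}, although we use no result from that theory. Two standard tools
appear in our lower bounds: averaging over scales, as in search games~\cite{Gal}, and the
integral representation of fractional powers~\cite{SSV}.

\subsection{Outline and Results of the Paper}

The best competitive ratios, in the sense of Definition~\ref{def:ratio}, are as follows.
The entry $1$ is due to \Comb. The other three are, to our knowledge, new.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
 & \ deadline known\ \ & \ deadline unknown\ \ \\ \hline
\ team known & $1$ & $e/(e-1)$\\ \hline
\ team unknown\ \ & $e/(e-1)$ & $2$\\ \hline
\end{tabular}
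\end{center}

Section~\ref{sec:known} treats a known team and an unknown deadline. We give the
deterministic algorithm \Fan, prove that no randomized schedule is faster on any
instance, and find its exact ratio for each number of robots.
Section~\ref{sec:strangers} gives the algorithms \RComb\ and \RFan\ for an unknown team.
Section~\ref{sec:lower} proves that their ratios are optimal, even among robust schedules
for a known roster. Section~\ref{sec:conclusion} lists open problems. The proof of
Proposition~\ref{prop:complete}, on which nothing else depends, is in the Appendix.

\section{Searching with a Known Team}\label{sec:known}

We begin with three facts that are used throughout the paper, and then turn to the
unknown deadline.

\subsection{Properties of Schedules}

For a point $x$ that $r_i$ searches at some time, let $T_i(x)$ be the first such time.
Let $m_i(x)=|F_i(T_i(x))|$ be the length that $r_i$ has searched by then.

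\begin{lemma}\label{lem:time}
In every schedule, for every robot $r_i$ and time $t$,
\begin{itemize}
\item[(a)] $t\ge x/w_i+\delta_i|F_i(t)|$ for all $x\in F_i(t)$; in particular,
$T_i(x)\ge x/w_i+\delta_im_i(x)$;
\item[(b)] $\int_{F_i(t)}\varphi(m_i(x))\,dx=\int_0^{|F_i(t)|}\varphi(m)\,dm$ for every
measurable $\varphi\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose that $r_i$ has spent time $\sigma$ searching. Then $|F_i(t)|\le s_i\sigma$
and $x\le s_i\sigma+w_i(t-\sigma)$. Hence
$t-x/w_i\ge(1-p_i)\sigma\ge\delta_i|F_i(t)|$.

(b) The function $u\mapsto|F_i(u)|$ is the distribution function of $T_i$ with respect to
length, and it is continuous. Therefore $m_i$ maps length on $F_i(t)$ to length on
$[0,|F_i(t)|]$. \qed
\end{proof}

From now on, $B_1,B_2,\dots$ are independent random variables with values in $\{0,1\}$
and $\Pr[B_i=1]=p_i$.

\begin{lemma}\label{lem:offline}
The search power satisfies
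\begin{equation}\label{eq:power}
g(R)=\E\max_{i\in R}B_iw_i=\int_0^\infty\Big(1-\prod_{i\in R:\,w_i>z}(1-p_i)\Big)\,dz ,
\end{equation}
and every schedule has $Y_R(t)\le g(R)t$.
\end{lemma}

\begin{proof}
Take the robots in any order and let $G_j=\E\max_{i\le j}B_iw_i$, with $G_0=0$.
Conditioning on $B_j$ gives $G_j\ge(1-p_j)G_{j-1}+s_j$, with equality if the walking
speeds are non-decreasing. With~\eqref{eq:comb} this proves the first equality
in~\eqref{eq:power}. The second is the tail formula for an expectation.

Now fix a schedule, discard the robots with $F_i(t)=\emptyset$, and order the others by
non-decreasing $\max F_i(t)$. Let $X_j=|F_1(t)\cup\dots\cup F_j(t)|$. Then
$X_j\le\max F_j(t)$ and $X_j-X_{j-1}\le|F_j(t)|$. By Lemma~\ref{lem:time}(a),
$t\ge X_j/w_j+\delta_j(X_j-X_{j-1})$, that is, $X_j\le(1-p_j)X_{j-1}+s_jt$. Induction
gives $X_j\le G_jt\le g(R)t$. \qed
\end{proof}

Our schedules for an unknown deadline are periodic in space. Regard $[0,1)$ as a circle
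and let $A$ be an arc of length $c$, which we call the robot's {\em share}. In the
procedure $\Sweep(A)$ the robot moves to the right forever at full speed. It searches the
points whose fractional part lies in $A$ and walks over the others. Robot $r_i$ then
crosses each unit segment with average speed
$$
v_i(c)=\frac1{1/w_i+\delta_ic}.
$$

\begin{lemma}\label{lem:sweep}
Suppose that each robot $r_i$ performs $\Sweep(A_i)$, with share $c_i$, until time $t_i$.
For $0<L\le\infty$, the length searched within $[0,L]$ is at least
$$
\int_0^1\max_{i:\,y\in A_i}\min\{L,\,v_i(c_i)t_i\}\,dy\;-\;1 ,
$$
where an empty maximum is $0$.
\end{lemma}

\begin{proof}
Robot $r_i$ reaches the integer $k$ at time $k/v_i(c_i)$. So if $y\in A_i$, it searches
at least $\lfloor\min\{L,v_i(c_i)t_i\}\rfloor$ of the points $y,y+1,y+2,\dots$ in
$[0,L]$. Take the best robot for each $y$ and integrate. \qed
\end{proof}

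\subsection{The Optimal Schedule for an Unknown Deadline}

If the arcs are disjoint, the yield grows at rate $\sum_ic_iv_i(c_i)$. The best such rate
is
$$
H(R)=\max\Big\{\sum_{i\in R}c_iv_i(c_i)\ :\ c_i\ge0,\ \sum_{i\in R}c_i\le1\Big\}.
$$
For $\lambda>0$, and with $u^+=\max\{u,0\}$, put
$$
c_i(\lambda)=\frac1{\delta_i}\Big(\frac1{\sqrt{\lambda w_i}}-\frac1{w_i}\Big)^{+},
\qquad
\kappa_i(\lambda)=\frac1{\delta_i}\Big(\big(1-\sqrt{\lambda/w_i}\,\big)^{+}\Big)^2 .
$$
The function $c\mapsto cv_i(c)$ has the decreasing derivative $v_i(c)^2/w_i$. It follows
that
\begin{equation}\label{eq:tangent}
cv_i(c)\le\lambda c+\kappa_i(\lambda)\qquad\mbox{for all }c\ge0,
\end{equation}
with equality at $c=c_i(\lambda)$. On $(0,\max_iw_i]$ the sum $\sum_ic_i(\lambda)$
decreases continuously and strictly from $\infty$ to $0$, so it equals $1$ at a unique
$\lambda^*$. Summing~\eqref{eq:tangent} over the robots shows that the shares
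$c_i(\lambda^*)$ attain $H(R)$ and that
\begin{equation}\label{eq:dual}
H(R)=\min_{\lambda>0}\Big(\lambda+\sum_{i\in R}\kappa_i(\lambda)\Big).
\end{equation}

\algbox{{\bf Algorithm \Fan};\\
1.\ Find $\lambda^*$ with $\sum_ic_i(\lambda^*)=1$;\\
2.\ Cut $[0,1)$ into consecutive arcs $A_i$ of lengths $c_i(\lambda^*)$;\\
3.\ Each robot $r_i$ performs $\Sweep(A_i)$.}

Between consecutive walking speeds, the equation in line~1 is linear in
$\lambda^{-1/2}$. It can therefore be solved with $O(n\log n)$ operations, by sorting and
prefix sums. A robot with a positive share advances with average speed
$\sqrt{\lambda^*w_i}$, so the robots fan out. \LeapFrog\ also uses disjoint periodic
shares, but it chooses them so that all its robots have the same average speed.

\begin{theorem}\label{thm:fan}
For every team $R$, algorithm \Fan\ has $Y_R(t)\ge H(R)t-1$ for all $t$. No randomized
schedule that is independent of the deadline has speed greater than $H(R)$.
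\end{theorem}

\begin{proof}
The first claim follows from Lemma~\ref{lem:sweep}. For the second, fix a deterministic
schedule and $U\ge1$, and let $W=\max\{1,w_1,\dots,w_n\}$. Let $T(x)$ be the first time
at which $x$ is searched. By Fubini's theorem,
$$
\int_1^UY_R(t)\,\frac{dt}{t^2}\ \le\ \int_{\{x:\,T(x)\le U\}}\frac{dx}{\max\{1,T(x)\}} .
$$
Assign each point $x$ of the last domain to one robot $r_i$ with $T_i(x)=T(x)$. By
Lemma~\ref{lem:time}(b), the points with $x\le1$ or $m_i(x)\le1$ have total length at
most $n+1$, so they contribute at most $n+1$. For every other point, both $x$ and
$m=m_i(x)$ lie in $[1,WU]$. Lemma~\ref{lem:time}(a) and~\eqref{eq:tangent} with $c=m/x$
give
$$
\frac1{T(x)}\le\frac1{x/w_i+\delta_im}=\frac{cv_i(c)}{m}
\le\frac{\lambda^*}{x}+\frac{\kappa_i(\lambda^*)}{m}.
$$
Each point has only one robot assigned to it, so the first terms integrate to at most
$\lambda^*\ln(WU)$ in total. By Lemma~\ref{lem:time}(b), the second terms of robot $r_i$
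integrate to at most $\kappa_i(\lambda^*)\ln(WU)$. Hence
$$
\int_1^UY_R(t)\,\frac{dt}{t^2}\le n+1+H(R)\ln(WU).
$$
Taking expectations, the same bound holds with $\E\,Y_R(t)$ for a randomized schedule.
If its speed exceeded $H(R)$, the left side would be at least
$(H(R)+\epsilon)\ln U-O(1)$ for some $\epsilon>0$, which is impossible for large $U$.
\qed
\end{proof}

\subsection{Competitiveness of the \Fan\ Algorithm}

\begin{theorem}\label{thm:n}
For every $n\ge1$, the infimum of $H(R)/g(R)$ over teams of $n$ robots is
$1-(1-1/n)^n$. Consequently, for a known team and an unknown deadline, the best
competitive ratio is $e/(e-1)$.
\end{theorem}

\begin{proof}
Order the robots by non-decreasing walking speed and let $x_i$ be as in~\eqref{eq:comb}.
Induction gives $x_{i-1}<x_i<w_i$. Put $d_i=1-x_{i-1}/x_i$, so that $d_1=1$.
Equation~\eqref{eq:comb} can be written as $x_i/w_i+\delta_i(x_i-x_{i-1})=1$, which says
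that $v_i(d_i)=x_i$. In other words, with share $d_i$ a robot has the same average speed
as it has in \Comb.

Let $k$ be the largest index with $\sum_{i\ge k}d_i\ge1$. Put $c_i=d_i$ for $i>k$, put
$c_k=1-\sum_{i>k}d_i\le d_k$, and put $c_i=0$ for $i<k$. These shares sum to $1$, and
$v_i(c_i)\ge x_i$ for all $i$. Since $x_k=x_n\prod_{i>k}(1-c_i)$,
\begin{align}
H(R)\ \ge\ \sum_ic_ix_i&=x_n-(1-c_k)x_k=g(R)\Big(1-\prod_{i=1}^n(1-c_i)\Big)\notag\\
&\ge g(R)\big(1-(1-1/n)^n\big),\label{eq:amgm}
\end{align}
by the inequality of arithmetic and geometric means.

For $n=1$ equality holds. For $n\ge2$ we construct a nearly tight team. Let $q=1-1/n$,
$\xi_i=q^{n-i}$, $\lambda=\xi_1$ and $\epsilon>0$. Give $r_1$ the speeds $s_1=\lambda$
and $w_1=(1+\epsilon)\lambda$. For $i\ge2$ define $r_i$ by
$$
w_i=\frac{\xi_i^2}{\lambda},\qquad
\delta_i=\frac n{\xi_i}\Big(1-\frac\lambda{\xi_i}\Big)>0 .
$$
In time $1$, robot $r_1$ can search $[0,\xi_1]$. In the same time $r_i$ can reach and
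search $[\xi_{i-1},\xi_i]$, because $\xi_i-\xi_{i-1}=\xi_i/n$ and
$\xi_i/w_i+\delta_i\xi_i/n=1$. Thus $g(R)\ge\xi_n=1$. On the other hand,
$\kappa_i(\lambda)=(\xi_i-\lambda)/n$ for $i\ge2$. Also
$\kappa_1(\lambda)\le(1-\lambda/w_1)^2/\delta_1=\lambda\epsilon/(1+\epsilon)\le\epsilon$.
By~\eqref{eq:dual},
$$
H(R)\le\lambda+\epsilon+\sum_{i=2}^n\frac{\xi_i-\lambda}{n}
=\epsilon+\frac1n\sum_{i=1}^n\xi_i=\epsilon+1-q^n .
$$
This proves the first claim. The second follows from Theorem~\ref{thm:fan}, since
$1-(1-1/n)^n$ decreases to $1-1/e$. \qed
\end{proof}

The guarantee survives if the beach ends at an unknown point $L$, in which case the
optimal yield is $\min\{L,g(R)t\}$.

\begin{corollary}\label{cor:both}
Every team of $n$ robots has a deterministic schedule that, for all $L$ and $t$, searches
length at least $\big(1-(1-1/n)^n\big)\min\{L,g(R)t\}-1$ within $[0,L]$ by time $t$.
\end{corollary}

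\begin{proof}
Use disjoint arcs with the shares from~\eqref{eq:amgm}. Since $x_i\le g(R)$, we have
$\min\{L,x_it\}\ge(x_i/g(R))\min\{L,g(R)t\}$. Apply Lemma~\ref{lem:sweep}
and~\eqref{eq:amgm}. \qed
\end{proof}

\section{The Search Algorithms for an Unknown Team}\label{sec:strangers}

Randomness is now necessary, since identical deterministic robots would all do the same
work. Even with randomness, gaps cannot be avoided at a constant cost.

\begin{proposition}\label{prop:complete}
Fix $C\ge1$, $L>0$ and an algorithm for an unknown team, whose robots may be told $L$ and
the deadline. For $n$ robots with searching speed $1$ and walking speed $n$, the
probability that all of $[0,L]$ is searched within $C$ times the optimal time tends to
$0$ as $n\to\infty$.
\end{proposition}

Formula~\eqref{eq:power} suggests what the robots should do instead. It says that
$g(R)t$ is the expected yield that would result if each robot $r_i$, independently of the
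others, searched every point of $[0,w_it]$ with probability $p_i$. A robot has no time
for this, but it can do it on a shorter interval.

\subsection{Known Deadline}

Suppose first that $1/p$ is an integer, where $p=s/w$. The robot imagines a team of $1/p$
copies of itself and plays a uniformly random role in their \Comb\ schedule. The
algorithm below adapts this rule to arbitrary $p$.

\algbox{{\bf Algorithm \RComb}(speeds $s,w$; deadline $t$);\\
1.\ $p\leftarrow s/w$;\quad $k\leftarrow\lfloor1/p\rfloor$;\quad $\eta\leftarrow1-kp$;\\
2.\ {\bf for} $j\leftarrow1$ {\bf to} $k$ {\bf do} $y_j\leftarrow1-(1-p)^j/(1+\eta)$;\\
3.\ Draw $j$, equal to $1$ with probability $p+\eta$\\
\hspace*{0.45cm}and to each of $2,\dots,k$ with probability $p$;\\
4.\ {\bf if} $j\ge2$ {\bf then} walk to $y_{j-1}wt$ and search $[y_{j-1}wt,\,y_jwt]$;\\
5.\ {\bf else} regard $[0,y_1wt)$ as a circle and draw a uniformly random arc\\
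\hspace*{0.45cm}occupying a fraction $p/(p+\eta)$ of it; go from $0$ to $y_1wt$,\\
\hspace*{0.45cm}searching on the arc and walking elsewhere.}

\begin{lemma}\label{lem:marginal}
A robot running \RComb\ finishes at time $t$. It searches each point of
$[0,(1-1/e)wt)$ with probability at least $p$.
\end{lemma}

\begin{proof}
For $j\ge2$ we have $y_j-y_{j-1}=p(1-y_{j-1})$, so line~4 takes time
$t\,(y_{j-1}+(y_j-y_{j-1})/p)=t$. Since $y_1=(p+\eta)/(1+\eta)$, line~5 takes time
$$
t\,y_1\Big(\frac\eta{p+\eta}+\frac1p\cdot\frac p{p+\eta}\Big)=t .
$$
A point of $[0,y_1wt)$ is searched with probability at least
$(p+\eta)\cdot p/(p+\eta)=p$. A point of $[y_1wt,y_kwt)$ is searched with probability at
least $p$ by line~4. Finally, $k\ge1$, $0\le\eta<p$ and $kp+\eta=1$, so
$$
-\ln(1-y_k)=-k\ln(1-p)+\ln(1+\eta)\ge kp+\frac{kp^2}2+\eta-\frac{\eta^2}2\ge1 .
$$
Hence $y_k\ge1-1/e$. \qed
\end{proof}

\begin{theorem}\label{thm:rcomb}
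For every team $R$ and every known deadline $t$, algorithm \RComb\ has
$\E\,Y_R(t)\ge(1-1/e)\,g(R)\,t$.
\end{theorem}

\begin{proof}
Let $\alpha=1-1/e$. The robots act independently, so Lemma~\ref{lem:marginal} gives
$$
\E\,Y_R(t)\ge\int_0^\infty\Big(1-\prod_{i\in R:\ \alpha w_it>x}(1-p_i)\Big)\,dx .
$$
By~\eqref{eq:power}, the right side equals $\alpha g(R)t$. \qed
\end{proof}

\subsection{Unknown Deadline}

\algbox{{\bf Algorithm \RFan}(speeds $s,w$);\\
1.\ Draw a uniformly random arc $A$ of length $s/w$ in $[0,1)$;\\
2.\ Perform $\Sweep(A)$.}

This algorithm even tolerates a different unknown deadline for each robot, such as the
time at which it crashes.

\begin{theorem}\label{thm:rfan}
For every team $R$ and every $t$, algorithm \RFan\ has $\E\,Y_R(t)\ge g(R)t/2-1$. More
generally, let each robot $r_i$ stop at a time $t_i\ge0$ that does not depend on the
random bits. Then the expected searched length is at least ${\rm OPT}/2-1$, where
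${\rm OPT}$ is the largest length that can be searched when the team and all the times
$t_i$ are known.
\end{theorem}

\begin{proof}
A robot with $t_i>0$ can search the same sets as a robot with speeds $s_it_i$ and
$w_it_i$ can in time $1$. So ${\rm OPT}=\E\max_iB_iw_it_i$ by Lemma~\ref{lem:offline}.
For each $y\in[0,1)$, the events $y\in A_i$ are independent and have probabilities $p_i$.
Moreover $v_i(p_i)=w_i/(2-p_i)\ge w_i/2$. By Lemma~\ref{lem:sweep}, the expected searched
length is at least $\frac12\E\max_iB_iw_it_i-1$. \qed
\end{proof}

\section{Lower Bounds for an Unknown Team}\label{sec:lower}

We now show that both algorithms are best possible. Our plan is to prove two opposing
statements about the relative positions $x/(w_it)$ of the points that the robots search.
Robustness forces every moment of these positions to be large, because a crowd is useful
only if its members go far. Lack of time bounds a weighted sum of all the moments. The
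two statements together give a power series inequality for $\alpha$.

Fix $p\in(0,1)$. For a positive integer $D$, let $N(p,D)$ be the roster of $n=D^2$ robots
with
$$
w_i=e^{i/D},\qquad s_i=pw_i\qquad(1\le i\le n).
$$
For a randomized schedule of this roster and an integer $\gamma\ge1$, define
$$
M_\gamma(t)=\frac1{pn}\sum_{i=1}^n\E\int_{F_i(t)}\Big(\frac x{w_it}\Big)^{\gamma}\,\frac{dx}x .
$$
As a guide, if each robot searched every point of $[0,\alpha w_it]$ with probability $p$,
and nothing else, then $M_\gamma(t)$ would equal $\alpha^\gamma/\gamma$.

\subsection{Robust Schedules Have Large Moments}

The following well-known representation tells us how to combine the robustness
conditions of the different subteams.

\begin{lemma}\label{lem:cover}
Let $\pi_i>0$ for $i\in N$, and let $\gamma\ge1$. There are numbers $\mu_R\ge0$, indexed
by the nonempty sets $R\subseteq N$, such that for every $Q\subseteq N$,
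$$
\Big(\sum_{i\in Q}\pi_i\Big)^{1/\gamma}=\sum_{R:\ R\cap Q\ne\emptyset}\mu_R .
$$
\end{lemma}

\begin{proof}
For $\gamma=1$ put $\mu_{\{i\}}=\pi_i$ and let all other $\mu_R$ be $0$. For $\gamma>1$,
a change of variable shows that
$u^{1/\gamma}=C_\gamma\int_0^\infty(1-e^{-\theta u})\,\theta^{-1-1/\gamma}\,d\theta$ for
all $u\ge0$, with a constant $C_\gamma>0$. Let the random set $R_\theta$ contain each $i$
independently with probability $1-e^{-\theta\pi_i}$. It meets $Q$ with probability
$1-\exp(-\theta\sum_{i\in Q}\pi_i)$. So we may take
$\mu_R=C_\gamma\int_0^\infty\Pr[R_\theta=R]\,\theta^{-1-1/\gamma}\,d\theta$. \qed
\end{proof}

\begin{lemma}\label{lem:moments}
Fix $p,\alpha\in(0,1)$ and an integer $\gamma\ge1$. There are numbers $\epsilon_D\to0$
such that every $\alpha$-robust schedule for $N(p,D)$, with known or unknown deadline,
satisfies
$$
\liminf_{t\to\infty}M_\gamma(t)\ge\frac{\alpha^\gamma}\gamma-\epsilon_D .
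$$
\end{lemma}

\begin{proof}
Below, $o(1)$ refers to $D\to\infty$ and does not depend on the schedule. Apply
Lemma~\ref{lem:cover} with $\pi_i=w_i^{-\gamma}$, and let
$$
h_t(x)=\sum_{i:\ x\in F_i(t)}w_i^{-\gamma}.
$$
Taking $Q=\{i:x\in F_i(t)\}$ and integrating over $x$, we get
$\sum_R\mu_RY_R(t)=\int_0^\infty h_t(x)^{1/\gamma}dx$. Taking
$Q=\{i:B_i=1,\ w_i>z\}$, integrating over $z$ and using~\eqref{eq:power}, we get
$$
G:=\sum_R\mu_R\,g(R)=\int_0^\infty\E\Big[\Big(\sum_{i:\,w_i>z}B_iw_i^{-\gamma}\Big)^{1/\gamma}\Big]dz .
$$
There are finitely many sets $R$, so robustness implies
\begin{equation}\label{eq:combined}
\liminf_{t\to\infty}\ \frac1t\,\E\int_0^\infty h_t(x)^{1/\gamma}\,dx\ \ge\ \alpha G .
\end{equation}

We first bound $G$ from below. Put $w_0=1$ and
$Z_j=\sum_{i=j}^nB_ie^{-\gamma(i-j)/D}$. For $z\in[w_{j-1},w_j)$, the integrand in $G$
equals $\E[Z_j^{1/\gamma}]/w_j$. Therefore
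$$
G\ge(1-e^{-1/D})\sum_{j=1}^n\E[Z_j^{1/\gamma}].
$$
Uniformly for $j\le n-D^{3/2}$, summing the geometric series gives
$\E Z_j=(1+o(1))\,pD/\gamma$. Also ${\rm Var}\,Z_j\le\E Z_j$. By Chebyshev's inequality,
$\E[Z_j^{1/\gamma}]\ge(1-o(1))(pD/\gamma)^{1/\gamma}$ for these $j$. There are
$(1-o(1))D^2$ of them, so
\begin{equation}\label{eq:G}
G\ge(1-o(1))\,D\,(pD/\gamma)^{1/\gamma}.
\end{equation}

Next we bound the left side of~\eqref{eq:combined} from above. We have
$h_t(x)\le\sum_{i\ge1}e^{-i/D}\le D$ everywhere, and $h_t(x)=0$ for $x>w_nt=e^Dt$. The
interval $[t,e^Dt]$ has mass $D$ under the measure $dx/x$. H\"older's inequality for this
measure gives
\begin{align*}
\frac1t\int_0^\infty h_t(x)^{1/\gamma}dx
&\le D^{1/\gamma}+\int_t^{e^Dt}\big((x/t)^\gamma h_t(x)\big)^{1/\gamma}\,\frac{dx}x\\
&\le D^{1/\gamma}+D^{1-1/\gamma}\Big(\int_0^\infty(x/t)^\gamma h_t(x)\,\frac{dx}x\Big)^{1/\gamma}.
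\end{align*}
The last integral has expectation $pD^2M_\gamma(t)$. By Jensen's inequality,
\begin{equation}\label{eq:holder}
\frac1t\,\E\int_0^\infty h_t(x)^{1/\gamma}dx\le D^{1/\gamma}+D\,\big(pD\,M_\gamma(t)\big)^{1/\gamma}.
\end{equation}
Combining~\eqref{eq:combined}, \eqref{eq:G} and~\eqref{eq:holder}, and dividing by
$D(pD)^{1/\gamma}$, we obtain
$$
\liminf_{t\to\infty}M_\gamma(t)^{1/\gamma}\ge(1-o(1))\,\alpha\,\gamma^{-1/\gamma}-\frac1{Dp^{1/\gamma}} .
$$
The lemma follows. \qed
\end{proof}

\subsection{Upper Bounds on the Moments}

\begin{lemma}\label{lem:budget}
Consider any randomized schedule for $N(p,D)$.
\begin{itemize}
\item[(a)] For every $t>0$, we have $\sum_{\gamma\ge1}M_\gamma(t)\le1/(1-p)$.
\item[(b)] If the schedule does not depend on the deadline, then for every integer
$K\ge1$ and every $U\ge1$,
$$
\int_1^U\sum_{\gamma=1}^K\gamma M_\gamma(t)\,\frac{dt}t\le K+\frac{\ln U}{1-p}.
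$$
\end{itemize}
\end{lemma}

\begin{proof}
We bound the contribution of one robot in one deterministic schedule, omitting its index.
Both claims then follow by taking expectations, summing over the robots and dividing by
$pn$. Note that $w\delta=(1-p)/p$.

(a) We may assume that $|F(t)|>0$. For $x\in F(t)$, Lemma~\ref{lem:time}(a) gives
$wt-x\ge(1-p)|F(t)|/p$. Hence
$$
\sum_{\gamma\ge1}\int_{F(t)}\Big(\frac x{wt}\Big)^\gamma\frac{dx}x
=\int_{F(t)}\frac{dx}{wt-x}\le\frac p{1-p}.
$$

(b) For $x\in F(U)$ let $\tau(x)=\max\{1,T(x)\}$, where $T(x)$ is the first time at which
this robot searches $x$. A point $x$ belongs to $F(t)$ only when $t\ge T(x)$, and
$\int_\tau^\infty\gamma t^{-\gamma-1}dt=\tau^{-\gamma}$. So Fubini's theorem gives
$$
\int_1^U\sum_{\gamma=1}^K\gamma\int_{F(t)}\Big(\frac x{wt}\Big)^\gamma\frac{dx}x\,\frac{dt}t
\le\int_{F(U)}\frac1{w\tau(x)}\sum_{\gamma=0}^{K-1}\Big(\frac x{w\tau(x)}\Big)^\gamma dx .
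$$
The integrand on the right is at most $K/w$, since $x\le w\tau(x)$ and $\tau(x)\ge1$. It
is also at most $1/(w\tau(x)-x)$, which is at most $p/((1-p)m(x))$ by
Lemma~\ref{lem:time}(a). Since $|F(U)|\le pwU$, Lemma~\ref{lem:time}(b) bounds the
integral by
$$
\int_0^{pw}\frac Kw\,dm+\int_{pw}^{pwU}\frac p{(1-p)m}\,dm=p\Big(K+\frac{\ln U}{1-p}\Big).
$$
This is the required bound. \qed
\end{proof}

\subsection{The Optimal Competitive Ratios}

\begin{theorem}\label{thm:lower}
\begin{itemize}
\item[(a)] For every $\alpha>1-1/e$ there is a roster that has no $\alpha$-robust
schedule, even if the deadline is known.
\item[(b)] For every $\alpha>1/2$ there is a roster that has no $\alpha$-robust schedule
if the deadline is unknown.
\end{itemize}
\end{theorem}

\begin{proof}
It suffices to consider $\alpha<1$.

(a) We have $\sum_{\gamma\ge1}\alpha^\gamma/\gamma=-\ln(1-\alpha)>1$. Choose $K$ and $p$
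so that $\sum_{\gamma\le K}\alpha^\gamma/\gamma>1/(1-p)$. Apply Lemma~\ref{lem:moments}
for $\gamma=1,\dots,K$. If $D$ is large enough, every $\alpha$-robust schedule for
$N(p,D)$ has $\liminf_t\sum_{\gamma\le K}M_\gamma(t)>1/(1-p)$. This contradicts
Lemma~\ref{lem:budget}(a).

(b) We have $\sum_{\gamma\ge1}\alpha^\gamma=\alpha/(1-\alpha)>1$. Choose $K$ and $p$ so
that $\sum_{\gamma\le K}\alpha^\gamma>1/(1-p)$. By Lemma~\ref{lem:moments}, if $D$ is
large enough, every $\alpha$-robust schedule for $N(p,D)$ has
$\liminf_t\sum_{\gamma\le K}\gamma M_\gamma(t)>1/(1-p)$. This contradicts
Lemma~\ref{lem:budget}(b) as $U\to\infty$. \qed
\end{proof}

Theorems~\ref{thm:rcomb}, \ref{thm:rfan} and~\ref{thm:lower}, with the remark after
Definition~\ref{def:robust}, complete the table.

\begin{corollary}\label{cor:main}
For an unknown team, the best competitive ratio is $e/(e-1)$ if the deadline is known and
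$2$ if it is not. Likewise, the largest $\alpha$ such that every roster has an
$\alpha$-robust schedule is $1-1/e$ if the deadline is known and $1/2$ if it is not.
\end{corollary}

\section{Conclusion and Open Problems}\label{sec:conclusion}

We have determined how much of the total searched length beachcombers lose by not knowing
their team, their deadline, or both. Either kind of ignorance costs a factor $e/(e-1)$,
and together they cost a factor $2$. When any subset of the robots may be faulty, central
planning and shared randomness give no better worst-case ratio than letting each robot
act on its own two speeds.

Our lower bounds for an unknown team use large rosters, and the exact ratios for a fixed
number of robots remain open. So does the case of an unknown team on a bounded segment of
known length. It would also be interesting to know how the ratio passes from $e/(e-1)$ to
$2$ when the deadline is known only up to a given factor, and what can be gained when a
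robot can recognize ground that has already been searched.

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:complete}}

\begin{proof}
Let $n>2C$. By~\eqref{eq:power}, the team has search power $n(1-(1-1/n)^n)\ge n/2$, so
the optimal time for $[0,L]$ is at most $2L/n$. Within $C$ times the optimal time, each
robot therefore searches length at most $b=2CL/n$.

Let $V$ be the length of the part of $[0,L]$ that is still unsearched at that time. The
trajectories of the robots are independent and identically distributed. Let $f(x)$ be the
probability that a given robot has searched $x$. Then $\int_0^Lf(x)\,dx\le b$, and by
convexity
$$
\E V=\int_0^L(1-f(x))^n\,dx\ge L\,(1-2C/n)^n .
$$
The right side tends to $Le^{-2C}>0$.

We use the following consequence of the Efron--Stein inequality~\cite{BLM}: if a function
of $n$ independent variables changes by at most $b$ when any one of them is replaced,
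then its variance is at most $nb^2$. Replacing one trajectory changes $V$ by at most $b$,
so ${\rm Var}\,V\le4C^2L^2/n$. By Chebyshev's inequality,
$\Pr[V=0]\le{\rm Var}\,V/(\E V)^2$, which tends to $0$. \qed
\end{proof}

\end{document}
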